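# Language Learning from Ranked Stochastic Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapur and Bilardi proposed that a language can be identified from independent positive examples when the learner knows only that the probabilities of the strings decrease along a fixed enumeration. We show that this guarantee fails once finite languages are admitted, and we determine the exact power of every weaker hereditary assumption on the order of the probabilities. Such an assumption is a class of permutations, which lists the permitted rankings of finite sets of strings. For each class, a tell-tale condition characterizes the indexed families of recursive languages that can be learned with probability one, with total indices as guesses. When the condition fails, no learner succeeds even with probability above 1/2.

Two sharp thresholds follow. If, for some $n$, fewer than $2^{n-1}$ rankings of $n$ strings are permitted, then every indexed family of infinite languages is learnable. A class with exactly $2^{n-1}$ rankings is the unique minimal obstruction. An assumption gives no advantage over arbitrary texts exactly when it contains one of two classes counted by the odd-indexed Fibonacci numbers.

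## 1 Introduction

A learner in the model of Gold [Gol67] sees the strings of an unknown language and must eventually settle on a correct grammar. Since no counterexamples are supplied, a guess that is too large is never contradicted. Angluin [Ang80] showed that an indexed family can be learned from all texts exactly when finite *tell-tale* subsets of its languages can be enumerated. Drawing the examples independently from an arbitrary distribution does not enlarge this class [Ang88], even if success is required only with probability above 1/2 [KB96]. More recent work on stochastic identification has addressed rates [KMV25], agnostic targets [HP26] and privacy [MVYZ26].

Kapur and Bilardi [KB92] showed that modest knowledge of the distribution changes the situation. A computable lower bound on the probability of each string makes every indexed family learnable. They also proposed a variant that uses no numerical information, in which the learner knows only that later strings are no more probable than earlier ones. This suggests asking how much of the order of the probabilities a learner has to know.

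In this work, we answer the question for all *hereditary* assumptions, namely those that forbid certain relative rankings wherever they occur in the enumeration. Monotonicity forbids one ranking of two strings. Other examples are that the probabilities interleave two monotone sequences, or that each string is more probable than at most $r$ earlier ones. We know of no earlier classification of such assumptions.

Our main result is a tell-tale characterization of the families learnable under each assumption. With nothing forbidden, it reduces to the distribution-free theorem for indexed families [Ang88, KB96]. At the other extreme, it gives the correct form of the monotone result of [KB92]. Between the extremes, similar assumptions can behave very differently. Write rank 1 for the most probable string. If the ranking 312 is forbidden, every indexed family of infinite languages is learnable. If 231 or 321 is forbidden instead, nothing is gained over arbitrary texts.

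Our lower bound adapts the locking argument of [BB75, Ang80] to distributions. Related perturbation arguments underlie the topological study of hypothesis testing in [DP94]. The reduction of an arbitrary assumption to finitely many computable ones uses Ramsey's theorem and the structure of sets of words closed under subsequences [Hig52, ACBJ04]. The counting sequences that appear are classical in pattern avoidance [SS85, Wes96], and $2^{n-1}$ is also a known threshold for the growth of permutation classes [KK03].

In Section 2, we define the model and give a counterexample to the monotone result as originally stated. In Section 3, we describe the sublanguages that a permitted distribution can imitate again and again. In Section 4, we construct a recognizer that rejects all other sublanguages without help. In Section 5, we prove that the imitable ones must be excluded by tell-tale sets. In Section 6, we compare the assumptions and derive the thresholds.

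## 2 Model

Let $x_1<x_2<\cdots$ be the canonical enumeration of $\Sigma^*$. A *total index* describes a machine that decides a nonempty language. A *family* $\mathcal F$ is given by a recursive enumeration $I_1,I_2,\ldots$ of total indices, and $L_k$ is the language of $I_k$. If the distribution $p$ has support $L$, a *text for* $(L,p)$ is a sequence $t_1,t_2,\ldots$ of independent strings drawn from $p$. Distributions need not be computable.

As in [KB92], an *inductive inference machine* (IIM) reads one string per stage and outputs either 0, meaning no guess, or a total index. It may fail to complete a stage. It *succeeds* on a text for $(L,p)$ if its outputs converge to an index for $L$. We abbreviate "with probability one" to w.p.o.

A *stochastic family* attaches one distribution to each $I_k$. An IIM *recognizes* a member $(L,p)$ of a stochastic family if it succeeds w.p.o. on a text for $(L,p)$ and outputs 0 infinitely often w.p.o. on a text for each member with a different language.

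Angluin's theorem [Ang80] says that $\mathcal F$ is learnable from all texts if and only if some procedure, given $k$, enumerates a finite set $T_k\subseteq L_k$ such that no $K\in\mathcal F$ satisfies $T_k\subseteq K\subsetneq L_k$. The procedure need not announce that it has finished.

Let $\prec$ be a linear order on a set of strings or positive integers. The *pattern* of elements $y_1<\cdots<y_n$ is the permutation $\sigma$ of $\{1,\ldots,n\}$ such that $\sigma(i)<\sigma(j)$ exactly when $y_i\prec y_j$. The patterns of a permutation are the relative orders of its subsequences. A distribution ranks its support by decreasing probability, with ties resolved in favor of the earlier string. Its patterns are those of this ranking.

**Definition 1** A *ranking class* is a set $\mathcal C$ of finite permutations that is closed under taking patterns and contains all identity permutations. A distribution *obeys* $\mathcal C$ if all its patterns are in $\mathcal C$.

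The identities are included because they are patterns of every distribution with infinite support. The monotone distributions are those with no other patterns. For a permutation $\pi$ other than an identity, $\mathrm{Av}(\pi)$ is the ranking class of permutations that do not have $\pi$ as a pattern. For example, unimodal distributions obey $\mathrm{Av}(132)$.

**Definition 2** A family $\mathcal F$ is *$\mathcal C$-learnable* if some IIM succeeds w.p.o. on a text for $(L,p)$ whenever $L\in\mathcal F$ and $p$ obeys $\mathcal C$.

If $\mathcal F$ is not $\mathcal C$-learnable, then a single stochastic family obeying $\mathcal C$ defeats every IIM. To obtain it, list each language infinitely often and devote one entry to each of the countably many IIMs.

Corollary 3 of [KB92] asserts that every language with a monotone distribution can be recognized. The next example shows that an additional hypothesis is needed.

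**Proposition 1** *There is a stochastic family, with one monotone distribution for each language, in which no IIM recognizes the member with language $\Sigma^*$.*

**Proof:** The languages are $\Sigma^*$ and $K_n=\{x_1,\ldots,x_n\}$ for $n\ge1$. List the IIMs as $R_1,R_2,\ldots$, with each occurring infinitely often.

Put $a_1=1$. Given $a_1,\ldots,a_n$, let $p_n$ be the distribution on $K_n$ proportional to these weights. If $R_n$ outputs 0 infinitely often w.p.o. under $p_n$, choose $m_n\ge n$ such that it outputs 0 at some stage in $[n,m_n]$ with probability at least $3/4$. Otherwise put $m_n=n$. Set
$$a_{n+1}=\min\{a_n/2,\ 1/(8m_n)\}.$$

Let $p$ be the distribution on $\Sigma^*$ proportional to all the weights. Then $p(\Sigma^*\setminus K_n)\le1/(4m_n)$. So the first $m_n$ strings drawn from $p$ lie in $K_n$ with probability at least $3/4$. Given this event, they are independent with distribution $p_n$.

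Suppose that $R$ outputs 0 infinitely often w.p.o. under every $p_n$. Then, under $p$ and for infinitely many $n$, it outputs 0 at or after stage $n$ with probability at least $9/16$. These events decrease with $n$. Hence $R$ outputs infinitely many 0's under $p$ with probability at least $9/16$. ∎

The example also applies to Theorem 2 of [KB92], which generalizes their corollary. There, each string $x$ comes with an enumerable cofinite subset $\Psi_x$ of the language, whose members are no more probable than $x$. The proof waits for a member of $\Psi_x$ or a string outside the language. A text for a finite sublanguage may supply neither. Both statements do hold for families of infinite languages, as we verify at the end of Section 4.

## 3 Hole Words

A distribution on $L$ imitates a sublanguage $K$ for a while by making the strings of $L\setminus K$ very improbable. To prevent convergence, it must imitate sublanguages infinitely often. Whether a ranking class allows this depends on where the missing strings lie.

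Words in what follows are binary. A subsequence of an infinite word is understood to be infinite.

**Definition 3** Let $K\subsetneq L$. List $L$ in increasing order, starting at the least string of $L\setminus K$. Write 1 for each member of $K$ and 0 for each nonmember, and append $0^\omega$ if $L$ is finite. The result is the *hole word* of $K$ in $L$.

Every hole word begins with 0. It is $0^\omega$ exactly when $K$ is an initial segment of $L$. Removing one string from an infinite language gives $01^\omega$.

The *sum* $\sigma\oplus\tau$ of two permutations consists of $\sigma$ followed by a copy of $\tau$ with larger entries. A permutation whose first entry exceeds its last is not a sum of two shorter ones. Fix a ranking class $\mathcal C$.

**Definition 4** A permutation $\sigma$ is *repeatable* if all sums $\sigma\oplus\cdots\oplus\sigma$ belong to $\mathcal C$. A *chart* for an infinite word is a linear order on its positions in which all 1's precede all 0's and each 1 has finitely many predecessors. A chart is *admissible* if all its patterns are repeatable. A word is *$\mathcal C$-recurrent*, or simply *recurrent*, if it has an admissible chart.

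We will use three immediate consequences.

1. Any sum of patterns of one repeatable permutation is repeatable. Call the set of all sums of patterns of a chart its *closure*. Finitely many patterns of a chart lie within a single pattern of it. So a chart is admissible if and only if its closure is contained in $\mathcal C$.
2. A subsequence of a recurrent word is recurrent, by restriction of the chart.
3. Call a word *mixed* if it has infinitely many 0's and infinitely many 1's. Every infinite word is a subsequence of every mixed word. Hence either all words are recurrent or no mixed word is.

Only a few kinds of chart need be considered. Let $u$ be a finite word whose positions are ordered with the 1's before the 0's, and let $b\in\{0,1\}$. The corresponding *standard chart* for $ub^\omega$ ranks the positions of the tail $b^\omega$ in their natural order. If $b=1$, it places them between the 1's and the 0's of $u$. If $b=0$, it places them last.

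For $(01)^\omega$ we define two charts, $\prec^+$ and $\prec^-$. Both rank the 1's in their natural order. The 0's follow, in natural order under $\prec^+$ and in reverse order under $\prec^-$.

**Proposition 2** *If $ub^\omega$ is recurrent, then some order on $u$ gives an admissible standard chart. If $(01)^\omega$ is recurrent, then $\prec^+$ or $\prec^-$ is admissible.*

**Proof:** Take an admissible chart. Each 1 has finitely many predecessors. Therefore any infinite set of 1's has an infinite subset that is ranked in natural order and after any given finite set of 1's.

For $b=1$, restrict the tail to such a subset, ranked after the 1's of $u$. For $b=0$, keep the order on $u$. Appending an identity as a summand preserves repeatability, so the standard chart is admissible.

For $(01)^\omega$, first keep infinitely many of the pairs 01 so that their 1's are ranked in natural order. Then keep infinitely many of these so that their 0's are ranked monotonically. ∎

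**Definition 5** A finite set $T\subseteq L$ is a *$\mathcal C$-tell-tale* for $L$ in $\mathcal F$ if no $K\in\mathcal F$ with $T\subseteq K\subsetneq L$ has a recurrent hole word in $L$. The family has *enumerable $\mathcal C$-tell-tales* if some procedure, given $k$, enumerates such a set $T_k$ for $L_k$.

## 4 Recognizer

The recognizer of [KB92] seeks to confirm every string of the language in turn. Ours confirms only the strings of the tell-tale and those that the observed frequencies make suspect. We first specify what makes a string suspect.

**Definition 6** An *alarm* consists of a length $a$ and a set $G$ of pairs from $\{1,\ldots,a\}$. Let $q$ be any distribution. An *occurrence* of the alarm in $L$ under $q$ is a sequence $y_1<\cdots<y_a$ of strings of $L$ such that
$$q(y_i)>q(y_j)\quad\text{for all }(i,j)\in G.$$
The occurrence *starts* at $y_1$. The alarm is *sound* if no repeatable permutation $\sigma$ of length $a$ satisfies $\sigma(i)<\sigma(j)$ for all $(i,j)\in G$.

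**Proposition 3** *If $p$ has support $L$ and obeys $\mathcal C$, then the occurrences of a sound alarm in $L$ under $p$ start at only finitely many strings.*

**Proof:** Suppose otherwise. Given one occurrence, every sufficiently late string comes after it and is less probable than each of its strings. We can therefore choose infinitely many occurrences, each entirely later and less probable than the preceding one.

Infinitely many of them have the same pattern $\sigma$. All sums of copies of $\sigma$ are then patterns of $p$. Thus $\sigma$ is repeatable, contrary to soundness. ∎

The next proof uses Higman's lemma [Hig52]: every set of finite binary words has finitely many minimal elements in the subsequence order.

**Proposition 4** *There is a finite set $\Lambda$ of sound alarms, depending only on $\mathcal C$, with the following property. If the hole word of $K\subsetneq L$ is not recurrent and $q$ is any distribution with support $K$, then some alarm of $\Lambda$ has an occurrence in $L$ under $q$ that starts outside $K$.*

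**Proof:** If $(01)^\omega$ is recurrent, no alarms are needed. Assume that it is not. For $b\in\{0,1\}$, let $N_b$ be the set of finite words $u$ beginning with 0 for which $ub^\omega$ is not recurrent. We use one alarm for each minimal word of $N_0$ or $N_1$, and one for the mixed words.

*Words ending in $0^\omega$.* Let $v$ be minimal in $N_0$. Its alarm has length $|v|$ and requires each position marked 1 to be more probable than each position marked 0. A repeatable permutation meeting these requirements would give an admissible standard chart for $v0^\omega$. So the alarm is sound.

Since $0^\omega$ is recurrent, $v$ contains a 1. By minimality, it ends in 1. A nonrecurrent hole word ending in $0^\omega$ contains some such $v$. Because $v$ ends in 1, this copy uses none of the 0's appended in Definition 3. The corresponding strings form an occurrence, since $q$ is positive on $K$ and zero elsewhere.

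*Words ending in $1^\omega$.* Let $v$ be minimal in $N_1$. None of the finitely many orders on $v$ gives an admissible standard chart for $v1^\omega$. Choose $\ell\ge1$ so that, in each of these charts, the first $|v|+\ell$ positions have a nonrepeatable pattern. The alarm asks for strings
$$y_1<\cdots<y_{|v|}<z_1<\cdots<z_\ell$$
with $q(z_1)>\cdots>q(z_\ell)$. It also requires $q(y_i)>q(z_1)$ when $v_i=1$, and $q(z_\ell)>q(y_i)$ when $v_i=0$. It is sound by the choice of $\ell$.

A nonrecurrent hole word ending in $1^\omega$ contains some such $v$, which supplies the $y_i$. Here $K$ is infinite, and $q$ is positive and tends to zero along $K$. So suitable $z_i$ can be chosen in $K$.

*Mixed words.* Choose $m$ so that the first $2m$ positions of both $\prec^+$ and $\prec^-$ have nonrepeatable patterns, and let $\ell=m^2$. The alarm asks for strings $y_1<z_1<\cdots<y_\ell<z_\ell$ with
$$q(z_1)>\cdots>q(z_\ell)>q(y_i)\quad\text{for all }i.$$
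In any permutation meeting these requirements, $m$ of the $y_i$ are ranked monotonically, by the Erdős–Szekeres theorem. Together with their partners $z_i$, they form one of the two nonrepeatable patterns. So the alarm is sound.

If the hole word is mixed, an occurrence is obtained by choosing alternately $y_i\in L\setminus K$ and sufficiently late $z_i\in K$.

In all three cases the occurrence starts at a position marked 0, and hence outside $K$. ∎

Let $c_n(x)$ count the appearances of $x$ among $t_1,\ldots,t_n$. An occurrence is *observed at stage $n$* if its strings lie in $L\cap\{x_1,\ldots,x_n\}$ and, in place of the inequalities of Definition 6,
$$c_n(y_i)-c_n(y_j)>n^{3/4}\quad\text{for all }(i,j)\in G.$$

Let the text be drawn from $q$. By Hoeffding's inequality, the probability that $|c_n(x_i)-nq(x_i)|>n^{3/4}/2$ for some $i\le n$ is at most $2ne^{-\sqrt n/2}$. This bound is summable. The first Borel–Cantelli lemma therefore gives the following.

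$(*)$ W.p.o., from some stage on every observed occurrence is a true occurrence, and each true occurrence is observed at all sufficiently late stages.

The recognizer is shown in Figure 1. It uses $\mathcal C$ only through the finite set $\Lambda$, so it is computable even when $\mathcal C$ is not.

```
Stage n (n ≥ 1):
    read t_n;
    T := the strings enumerated into T_k within n steps;
    Y := the starting strings of the occurrences in L_k
         of alarms from Λ that are observed at stage n;
    if T ∪ Y ⊆ {t_1, ..., t_n} ⊆ L_k
        then output I_k
        else output 0.
```

Figure 1: The recognizer $R_k$ for $L_k$

**Theorem 1** *A family with enumerable $\mathcal C$-tell-tales is $\mathcal C$-learnable.*

**Proof:** Suppose first that the text is for $(L_k,p)$, where $p$ obeys $\mathcal C$. By Proposition 3 and $(*)$, w.p.o. the set $T\cup Y$ eventually stays within a fixed finite subset of $L_k$. All strings of that subset appear w.p.o. Hence $R_k$ converges to $I_k$.

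Suppose next that the text is for $(K,q)$, where $K\in\mathcal F$ and $K\ne L_k$. If $K\not\subseteq L_k$ or $T_k\not\subseteq K$, then w.p.o. the test in Figure 1 eventually fails at every stage. Otherwise the hole word of $K$ in $L_k$ is not recurrent. By Proposition 4 and $(*)$, a fixed string outside $K$ then belongs to $Y$ at all late stages. In either case $R_k$ converges to 0 w.p.o.

At stage $n$, the learner outputs $I_k$ for the least $k\le n$ such that $R_k$ makes a guess, and outputs 0 if there is none. W.p.o. it converges to the first listed index of the presented language. ∎

The same argument proves Theorem 2 of [KB92] for families of infinite languages. Take $T=\emptyset$, and put $x$ in $Y$ when a string already enumerated into $\Psi_x$ is observed to be more probable than $x$. On a permitted text for $L_k$, the set $Y$ is eventually empty. On a text for an infinite proper sublanguage, it eventually contains a missing string, because that sublanguage meets every $\Psi_x$.

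## 5 Necessity of Tell-tale Sets

We now extract tell-tales from an arbitrary learner by searching for permitted distributions that mislead it. Two difficulties arise. Membership in $\mathcal C$ may be undecidable, and two patterns that are separately repeatable may have a forbidden sum. The next proposition removes both.

We use the following form of the decomposition into simple regular expressions [ACBJ04]. Every nonempty set of finite words closed under subsequences is a finite union of sets of the form
$$\{u:\ u\text{ is a subsequence of }u_n\text{ for some }n\},\qquad u_n=\alpha_0\beta_1^n\alpha_1\cdots\beta_d^n\alpha_d,\tag{1}$$
where the $\alpha_i$ and $\beta_i$ are fixed finite words.

**Proposition 5** *There are finitely many recursively enumerable ranking classes $\mathcal D_1,\ldots,\mathcal D_r\subseteq\mathcal C$, each closed under sums, such that every recurrent word has a chart whose patterns all lie in a single $\mathcal D_i$.*

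**Proof:** If $(01)^\omega$ is recurrent, take the closure of an admissible chart among $\prec^+$ and $\prec^-$. Every word obtains a chart by restriction.

Otherwise every recurrent word has the form $ub^\omega$. For each $b$, the set of $u$ for which $ub^\omega$ is recurrent is closed under subsequences. It suffices to construct one class for each set (1) in its decomposition.

By Proposition 2, each $u_n$ has an order that gives an admissible standard chart for $u_nb^\omega$. Let *layer $j$* of $u_n$ consist of the $j$th copies of $\beta_1,\ldots,\beta_d$. Keeping the $\alpha_i$ and any $m$ layers gives a copy of $u_m$. Color each pair of layers by the order induced on the resulting copy of $u_2$. The number of colors is finite and independent of $n$.

By Ramsey's theorem, for every $m\ge2$ some $u_n$ has $m$ layers whose pairs all have the same color. One color arises for arbitrarily large $m$. By restriction, it arises for all $m\ge2$. Fix that color.

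Any two positions lie in the copy of $u_2$ given by some pair of layers. The color therefore determines an order on each $u_m$, effectively in $m$. The resulting standard charts for $u_mb^\omega$ are admissible, and each is a restriction of the next.

Let $\mathcal D$ be the union of their closures. It is recursively enumerable, closed under patterns and sums, and contained in $\mathcal C$. For every $u$ in the set (1), restricting one of these charts gives the required chart for $ub^\omega$. ∎

**Theorem 2** *For every ranking class $\mathcal C$ and every family $\mathcal F$, the following are equivalent.*

*(i) $\mathcal F$ is $\mathcal C$-learnable.*

*(ii) Some IIM succeeds with probability greater than $1/2$ on a text for $(L,p)$ whenever $L\in\mathcal F$ and $p$ obeys $\mathcal C$.*

*(iii) $\mathcal F$ has enumerable $\mathcal C$-tell-tales.*

**Proof:** By Theorem 1, it remains to show that (ii) implies (iii). Let $M$ be as in (ii), let $L=L_k$, and let $\mathcal D$ be one of the classes of Proposition 5. We enumerate, uniformly in $k$, a finite set $T\subseteq L$ that excludes the sublanguages whose hole words have a chart with all patterns in $\mathcal D$. The union of these sets over the finitely many classes is then a $\mathcal C$-tell-tale.

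It is convenient to use unnormalized weights. For a nonnegative function $s$ on strings with finite total weight at least 1, draw a text from the distribution proportional to $s$. Let $e_n(s)$ be the probability that $M$ completes stage $n$ and guesses a language other than $L$.

Suppose that $s$ obeys $\mathcal C$. Success is the increasing union of the events that $M$ has converged correctly by stage $n$. Thus, for all sufficiently large $n$,
$$\begin{aligned}e_n(s)&<1/2&&\text{if the support of }s\text{ is }L,\\ e_n(s)&>1/2&&\text{if the support is another member of }\mathcal F.\end{aligned}\tag{2}$$
The normalizations of $s$ and $s'$ are within total variation distance $\|s-s'\|_1$. Hence
$$|e_n(s)-e_n(s')|\le n\|s-s'\|_1.\tag{3}$$
Since $M$ outputs total indices, a wrong guess can be detected by a finite search. So $e_n(s)$ can be effectively approximated from below when $s$ is rational and has finite support.

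A *commitment* is a pair $(s,\epsilon)$ with the following properties:

- $s$ gives positive rational weights, of total at least 1, to a finite initial segment of $L$;
- the pattern of that segment lies in $\mathcal D$;
- $\epsilon$ is a positive rational smaller than each of these weights.

A commitment $(s',\epsilon')$ *refines* $(s,\epsilon)$ if $s'$ agrees with $s$ on the support of $s$ and
$$\|s'-s\|_1+\epsilon'\le\epsilon.$$

Let $s_0$ give weight 1 to the least string of $L$, and let $\epsilon_0=1/2$. In round $j\ge1$, search for an integer $n_j\ge j$ and a refinement $(s_j,\epsilon_j)$ of $(s_{j-1},\epsilon_{j-1})$ such that the support of $s_j$ contains $L\cap\{x_1,\ldots,x_j\}$ and
$$e_{n_j}(s_j)>1/2+n_j\epsilon_j.\tag{4}$$
These conditions are recursively enumerable, so the search ends if a solution exists. Enumerate into $T$ the support of $s_0$ and of each $s_j$ found.

**Claim 1** *Some round never ends. In particular, $T$ is finite.*

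**Proof:** Otherwise the $s_j$ have a common extension $s$ with support $L$, all of whose patterns lie in $\mathcal D$. Also $\|s-s_j\|_1\le\epsilon_j$. By (3) and (4), $e_{n_j}(s)>1/2$ for every $j$. This contradicts (2). ∎

**Claim 2** *If $K\in\mathcal F$ and $T\subseteq K\subsetneq L$, then the hole word of $K$ has no chart with all patterns in $\mathcal D$.*

**Proof:** Suppose it has such a chart. Let $j$ be the round that never ends, and let $(s,\epsilon)$ be the last commitment. Its support is $T$.

Order $L\setminus T$ as follows. The strings before the least member of $L\setminus K$ come first, in natural order. The remaining strings follow in the order of the chart. Call this order $\prec$. Its patterns lie in $\mathcal D$, because $\mathcal D$ is closed under sums. The strings of $K\setminus T$ precede all others, and each has finitely many predecessors.

Extend $s$ to a weight function $q$ with support $K$ by giving the $i$th string of $K\setminus T$ under $\prec$ the weight $\epsilon2^{-i-1}$. The added weights total at most $\epsilon/2$, and each is smaller than every weight of $s$. Thus the patterns of $q$ lie in $\mathcal D$. By (2), there are $n\ge j$ and $\eta>0$ with
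$$e_n(q)=1/2+3\eta.$$

Choose a finite initial segment $S$ of $L$ that contains $T$ and $L\cap\{x_1,\ldots,x_j\}$, and satisfies $q(K\setminus S)<\eta/n$. Let $s'$ agree with $q$ on $S\cap K$ and vanish outside $S$. On $S\setminus K$, choose positive rational weights that decrease strictly along $\prec$, are smaller than every weight on $S\cap K$, and total less than $\min\{\eta/n,\epsilon/4\}$.

The pattern of $s'$ on $S$ is the sum of the pattern of $s$ and a pattern of $\prec$, so it lies in $\mathcal D$. Moreover, $\|s'-q\|_1<2\eta/n$. By (3), $e_n(s')>1/2+\eta$.

Take a positive rational $\epsilon'$ smaller than $\eta/n$, $\epsilon/4$ and every positive weight of $s'$. Then $(s',\epsilon')$ refines $(s,\epsilon)$ and satisfies (4) with $n_j=n$. Round $j$ therefore ends, a contradiction. ∎

The two claims prove the theorem. ∎

When $\mathcal C$ contains all permutations, every word is recurrent and (iii) is Angluin's condition. At the other extreme we obtain the following.

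**Corollary 1** *A family is learnable under all monotone distributions if and only if one can enumerate, uniformly in $k$, a finite $T_k\subseteq L_k$ contained in no proper initial segment of $L_k$ that belongs to the family. A family containing an infinite language and infinitely many of its initial segments is not $\mathcal C$-learnable for any ranking class $\mathcal C$.*

**Proof:** The word $0^\omega$ is recurrent for every class. Any other hole word has a 0 before a 1, which forces the pattern 21. Apply Theorem 2. ∎

## 6 Thresholds

Theorem 2 allows us to compare any two assumptions. Let $W(\mathcal C)$ be the set of $\mathcal C$-recurrent words beginning with 0. Let $W_\infty(\mathcal C)$ consist of those with infinitely many 1's.

**Theorem 3**

*(a) Every $\mathcal C'$-learnable family is $\mathcal C$-learnable if and only if $W(\mathcal C)\subseteq W(\mathcal C')$. For families of infinite languages, the same holds with $W_\infty$ in place of $W$.*

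*(b) Only countably many sets occur as $W(\mathcal C)$.*

*(c) The sets that occur as $W_\infty(\mathcal C)$ are exactly the following: the set of all words that begin with 0 and have infinitely many 1's; and each set $X$ of words of the form $0u1^\omega$ that is closed under subsequences beginning with 0.*

**Proof:** (a) The inclusion is sufficient by Theorem 2. Conversely, let $w\in W(\mathcal C)\setminus W(\mathcal C')$. If $w$ is mixed, replace it by $(01)^\omega$, so that $w$ is computable in all cases. For $n\ge1$, let $K_n$ have characteristic sequence $1^nw$. Consider the family of $\Sigma^*$ and all the $K_n$.

The set $\{x_1,\ldots,x_n\}$ is a tell-tale for $K_n$ in Angluin's sense. Indeed, $K_m$ does not contain it if $m<n$, and $K_m\not\subseteq K_n$ if $m>n$. The hole word of each $K_n$ in $\Sigma^*$ is $w$. So $\Sigma^*$ has the empty set as a $\mathcal C'$-tell-tale and has no $\mathcal C$-tell-tale. If $w$ has infinitely many 1's, all these languages are infinite.

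(b) The set $W(\mathcal C)$ is determined by whether $(01)^\omega$ is recurrent and by the finitely many minimal words of the sets $N_0$ and $N_1$ in the proof of Proposition 4.

(c) The consequences listed after Definition 4 show that no other set can occur. The class of all permutations gives the first set.

Given $X$, write each of its words as $u1^\omega$. Take the standard chart that ranks the 1's of $u$ in reverse order and its 0's in natural order. Let $\mathcal C$ consist of all sums of identities and patterns of these charts. Then $X\subseteq W_\infty(\mathcal C)$.

Call a position *inner* if some earlier position is ranked before it and another is ranked after it. In the chosen charts, every inner position belongs to the tail.

Let $w\in W_\infty(\mathcal C)$, fix an admissible chart for it, and let $v$ be a nonempty prefix of $w$. Choose positions $z<z'$ beyond $v$, both marked 1, so that $z$ and all the 1's of $v$ are ranked before $z'$. The pattern of $v,z,z'$ belongs to $\mathcal C$, and its first entry exceeds its last. It therefore embeds in one of the chosen charts, say that of $u1^\omega$.

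The position $z'$ is inner, so it maps into the tail. In both charts, the letter at a position of $v$ is determined by comparing its rank with that of $z'$. The embedding thus preserves the letters of $v$. Hence $v1^\omega$ is a subsequence of $u1^\omega$ and belongs to $X$.

If $w$ were mixed, we could choose $v$ to contain two 1's ranked in natural order, followed by a 0. The second of these 1's is inner and maps into the tail, leaving no possible image for that 0. So $w=v1^\omega$ for some prefix $v$, and $w\in X$. ∎

There are uncountably many ranking classes, because permutations contain an infinite antichain [SB00]. By Theorem 3, they have only countably many levels of learning power.

For a concrete infinite hierarchy, let $\mathcal C_r$ express that each string is more probable than at most $r$ earlier strings. This class is closed under sums. A word is recurrent exactly when each 1 has at most $r$ earlier 0's. Necessity is immediate, and for sufficiency one ranks the 1's and then the 0's in natural order. In a family of infinite languages, tell-tales are therefore needed precisely against the sublanguages that omit at most $r$ strings.

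We next locate the two ends of the classification. A *hook* is a permutation
$$h_\ell=(\ell+1,1,2,\ldots,\ell),\qquad \ell\ge0.$$
Let $\mathcal H$ be the class of all sums of hooks. It is the closure of the standard chart for $01^\omega$. Its members of length $n$ correspond to the compositions of $n$, so there are $2^{n-1}$ of them.

We also have $\mathcal H=\mathrm{Av}(231)\cap\mathrm{Av}(321)$. Neither pattern occurs in a hook, and neither is a sum of shorter permutations. Conversely, suppose a permutation avoids both. The entries smaller than its first entry then increase, and they precede all the larger entries. So the permutation begins with a hook as a summand, and induction applies.

**Theorem 4** *Every family of infinite languages is $\mathcal C$-learnable if and only if $\mathcal H\not\subseteq\mathcal C$. In particular, this holds if $\mathcal C$ has fewer than $2^{n-1}$ members of length $n$ for some $n$. For each family of infinite languages, a single learner works for all classes with $\mathcal H\not\subseteq\mathcal C$.*

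**Proof:** If $\mathcal H\subseteq\mathcal C$, then $01^\omega$ is recurrent. In the family of $\Sigma^*$ and all languages $\Sigma^*\setminus\{x\}$, the language $\Sigma^*$ has no $\mathcal C$-tell-tale. Theorem 2 shows that this family is not $\mathcal C$-learnable.

For the converse, let the *hook alarm of size $\ell$* ask for strings $y<z_1<\cdots<z_\ell$ with
$$q(z_1)>\cdots>q(z_\ell)>q(y).$$
The recognizer for $L_k$ outputs 0 if a string outside $L_k$ has appeared, or if it observes in $L_k$ a hook alarm larger than any observed at earlier stages. Otherwise it outputs $I_k$. It makes no reference to $\mathcal C$.

Let $p$ have support $L_k$ and obey a class with $\mathcal H\not\subseteq\mathcal C$. Some $h_\ell$ is not repeatable, so the hook alarm of size $\ell$ is sound. By Proposition 3, hook alarms of size at least $\ell$ start at only finitely many strings. Each of these strings is less probable than only finitely many others. The sizes of true occurrences are therefore bounded. By $(*)$, the recognizer converges to $I_k$ w.p.o.

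Under a distribution whose support is an infinite proper subset of $L_k$, a missing string starts hook alarms of every size. By $(*)$, the recognizer outputs 0 infinitely often w.p.o. It also does so when the support is not contained in $L_k$.

Now combine the recognizers as in [KB92, Propositions 1 and 2]. Arrange them in a computable list in which each occurs infinitely often, copy the output of the current one, and move to the next whenever that output is 0. W.p.o., control never stays with a recognizer for a wrong language, and it eventually stays with one for the right language. ∎

Let $\mathcal A^+$ and $\mathcal A^-$ be the closures of $\prec^+$ and $\prec^-$. Let $f_1=f_2=1,f_3=2,\ldots$ be the Fibonacci numbers.

**Theorem 5** *The $\mathcal C$-learnable families are exactly those learnable from all texts if and only if $\mathcal C$ contains $\mathcal A^+$ or $\mathcal A^-$. Each of these two classes has $f_{2n-1}$ members of length $n$. If $\mathcal C$ contains neither, then a family of infinite languages is $\mathcal C$-learnable whenever $L\setminus K$ is infinite for all its members $K\subsetneq L$.*

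**Proof:** By Proposition 2, $\mathcal C$ contains one of the two classes exactly when $(01)^\omega$ is recurrent, that is, when all words are recurrent. The first assertion follows from Theorem 3(a), by comparison with the class of all permutations. If $\mathcal C$ contains neither class, no mixed word is recurrent. The empty sets are then $\mathcal C$-tell-tales for the families in the last assertion.

To count, consider the patterns of either chart that have length $n\ge2$ and are not sums of shorter permutations. They arise exactly from the words of length $n$ that begin with 0 and end with 1. For $\prec^-$, this uses the fact that the last letter does not affect the pattern. Such a word is recovered from its pattern by comparing each entry with the last. There are therefore $2^{n-2}$ of these patterns.

Every member of the closure is uniquely a sum of such patterns and singletons. Its generating function is
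$$\frac{1}{1-x-\frac{x^2}{1-2x}}=\frac{1-2x}{1-3x+x^2}=1+\sum_{n\ge1}f_{2n-1}x^n.$$
∎

When just one ranking is forbidden, the two thresholds leave no intermediate case.

**Corollary 2** *Let $\pi$ be a permutation other than an identity. If $\pi$ avoids both 231 and 321, then every family of infinite languages is $\mathrm{Av}(\pi)$-learnable. Otherwise, the $\mathrm{Av}(\pi)$-learnable families are exactly those learnable from all texts.*

**Proof:** In the first case $\pi\in\mathcal H$, and Theorem 4 applies.

The patterns of $\prec^+$ are unions of two increasing sequences, so they avoid 321. Under $\prec^-$, each position is ranked before all later positions or after all of them, so its patterns avoid 231. Taking sums preserves both kinds of avoidance. Hence, in the second case, $\mathrm{Av}(\pi)$ contains $\mathcal A^+$ or $\mathcal A^-$, and Theorem 5 applies. ∎

## 7 Conclusion

We have determined which indexed families can be learned under each hereditary assumption on the order of the probabilities. For families of infinite languages, monotonicity is much more than is needed, since it suffices to forbid any one sum of hooks other than an identity. If every sum of hooks is permitted, even the omission of a single string cannot be reliably detected. No assumption of this kind allows an infinite language to be learned together with all its initial segments, whereas the numerical lower bounds of [KB92] do.

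The classification does not cover assumptions tied to particular strings, such as the sets $\Psi_x$, and it gives no rates of convergence. A natural next question is how the time needed to reject a sublanguage depends on the forbidden rankings.
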